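# A SHORT PROOF OF THE O(n log n) BOUND FOR LP KNAPSACKS WITH GUB CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glover and Klingman showed that a linear programming (LP) knapsack problem with $n$ variables and $m$ disjoint generalized upper bound (GUB) constraints can be solved in $O(n(\log n+\log m))$ arithmetic operations and comparisons. We give a short proof of this theorem in its full generality, with an equality knapsack constraint, coefficients of either sign, and variables outside the GUB sets. After an elementary reduction, the method sorts each set by weight and repeatedly deletes the lighter member of the adjacent pair of least slope. One interpolation argument justifies both the deletions and the stopping rule. No convex hulls are constructed, and neither simplex bases nor the duality theorem are needed.

## 1. INTRODUCTION

The LP/GUB knapsack problem is the linear relaxation of the multiple choice knapsack problem, and supplies bounds for its solution by branch and bound. Following Sinha and Zoltners [10] and Witzgall [11], Glover and Klingman [5, Theorem 3] proved that it can be solved in $O(n(\log n+\log m))$ operations. Their proof characterizes the dual feasible bases, follows these bases through the dual simplex method, and uses a preliminary scan of each GUB set to find the variables that can enter.

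Two other routes to this bound are well known. The simplest known to us is the greedy argument of Zemel [12], presented in [7, Chapter 11] and still used in recent work [8, Section 4], [9, Theorem 5]. It computes the lower convex hull of each set, treats the hull edges as the items of an ordinary LP knapsack, and applies Dantzig's rule [2]. The second route, due to Dyer [3] and Zemel [13], discards variables by testing the median slope of a collection of pairs, and attains the better bound $O(n)$.

The purpose of this paper is to obtain the theorem of [5] with less argument than either route requires. We show that an adjacent pair of least slope always yields either an optimal solution or a variable that can be deleted. The proof does not depend on whether that variable lies on a convex hull, so the separate hull and greedy stages disappear.

The ingredients have precedents. Subtracting a multiple of the knapsack row from the objective is the usual Lagrangian device [4]. Discarding one member of a pair according to its slope is the principle of [3, 13]. If adjacent pairs are read as jobs, our order of deletion is Horn's rule for sequencing under precedence constraints [6] (see also [1]), in which the job of best ratio is either scheduled or merged with its predecessor. The contribution here is the direct proof for the LP/GUB knapsack problem. It relies on no outside results except the standard bounds for sorting and binary heaps.

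## 2. PROBLEM NOTATION

Let $J_1,\ldots,J_m$ be disjoint nonempty subsets of $N=\{1,\ldots,n\}$ with union $J$, where $m\ge1$ and $n\ge 2$. The problem is

$$\text{Minimize}\quad cx=\sum_{j\in N}c_jx_j \tag{1}$$

$$\text{subject to}\quad ax=\sum_{j\in N}a_jx_j=a_0, \tag{2}$$

$$\sum_{j\in J_k}x_j=1,\qquad k=1,\ldots,m, \tag{3}$$

$$x_j\ge0,\qquad j\in N. \tag{4}$$

We call $a_j$ the *weight* and $c_j$ the *cost* of $j$. The data are arbitrary real numbers, except that, as in [5], $a_j\ne0$ for $j\in N-J$. To *solve* the problem is to produce an optimal $x$, or to report correctly that the problem is infeasible or unbounded. Arithmetic operations, comparisons and memory accesses have unit cost.

Two remarks put the problem in a convenient form.

**Remark 1.** In $O(n)$ operations we can either establish that the problem is unbounded or reduce it to the case $N=J$, adding at most one variable and one GUB set.

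*Proof.* Suppose $F=N-J$ is nonempty, and rescale its variables so that their weights are $\pm1$. Let $c^+$ and $c^-$ be the least costs in $F$ for weight $+1$ and weight $-1$, an empty minimum being $+\infty$.

If $c^++c^-<0$, the two corresponding variables can complete any choice of one element from each GUB set to a solution of (2). Increasing both equally then sends the cost to $-\infty$.

Otherwise, equal decreases in two variables of $F$ with opposite weights preserve (2) and do not increase the cost. Any feasible solution can therefore be replaced, at no greater cost, by one whose positive variables in $F$ all have the same weight. Such a solution satisfies

$$\sum_{j\in F}x_j=\Big|a_0-\sum_{j\in J}a_jx_j\Big|\le W,\qquad\text{where } W=1+|a_0|+\sum_{j\in J}|a_j|.$$

Hence we may impose $\sum_{j\in F}x_j+x_{n+1}=W$, where $x_{n+1}\ge0$ has zero weight and cost. In the variables $x_j/W$, $j\in F\cup\{n+1\}$, this is a GUB constraint. ∎

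**Remark 2.** Among elements of one GUB set that have equal weight, only a cheapest one need be kept, since the values of the others can be transferred to it. After sorting, each set is therefore a list in strictly increasing order of weight.

From now on we assume that $N=J$ and that the sets are lists of this kind. Let $X$ be the convex set defined by (3) and (4). The *leading vector* $y\in X$ assigns 1 to the first element of each list and 0 to all other elements. If $j$ immediately follows $i$ in a list, we call $(i,j)$ an *adjacent pair*, with *slope*

$$\theta_{ij}=(c_j-c_i)/(a_j-a_i).$$

## 3. PROPERTIES OF A PAIR OF LEAST SLOPE

Let $(i,j)$ have the least slope among the adjacent pairs of all the lists, with ties broken arbitrarily. For $x\in X$, let $x'\in X$ be the result of transferring the value of $x_i$ to $x_j$:

$$x'_i=0,\qquad x'_j=x_i+x_j,\qquad x'_h=x_h\quad(h\ne i,j).$$

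Then $ax'\ge ax$. Also, $y'$ is the leading vector of the lists that remain when $i$ is deleted.

**Theorem 1.** Suppose $ay\le a_0$.

(a) If $ay'>a_0$, then the point $z$ of the segment from $y$ to $y'$ with $az=a_0$ is optimal.

(b) If $ay'\le a_0$, then for every feasible $x$ there is a feasible $z$ with $z_i=0$ and $cz\le cx$.

*Proof.* Put $d=c-\theta_{ij}a$. On feasible solutions $dx$ and $cx$ differ by the constant $\theta_{ij}a_0$, so we may use $d$ as the objective. Every adjacent pair $(g,h)$ satisfies

$$d_h-d_g=(\theta_{gh}-\theta_{ij})(a_h-a_g)\ge0,$$

with equality for $(i,j)$. Thus $d$ is nondecreasing along each list and $d_i=d_j$, which gives

$$dy'=dy\le dx=dx'\qquad\text{for all }x\in X. \tag{5}$$

In case (a), $z$ is feasible, and by (5) it minimizes $d$ over all of $X$.

In case (b), $ay'\le a_0=ax\le ax'$, so the segment from $y'$ to $x'$ contains a feasible point $z$. We have $z_i=0$ because $y'_i=x'_i=0$, and $dz\le dx$ by (5). ∎

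## 4. THE DELETION METHOD

The method applies Theorem 1 repeatedly, keeping track of the residual $\alpha=a_0-ay$. Deleted variables have the value 0.

**Step 0. Initialize.** Apply Remarks 1 and 2, stopping if the problem is unbounded. Compute $\alpha$. If $\alpha<0$, stop: the problem is infeasible.

**Step 1. Select a pair.** If no adjacent pair remains, stop: $y$ is optimal if $\alpha=0$, and the problem is infeasible if $\alpha>0$. Otherwise select an adjacent pair $(i,j)$ of least slope. Put $\delta=a_j-a_i$ if $i$ is first in its list, and $\delta=0$ if it is not.

**Step 2. Stop or delete.** If $\delta>\alpha$, stop: $y+(\alpha/\delta)(y'-y)$ is optimal. Otherwise delete $i$, replace $\alpha$ by $\alpha-\delta$, and return to Step 1.

The infeasibility test in Step 0 is valid because $y$ has the least weight in $X$. Since $\delta=ay'-ay$, the relation $\alpha=a_0-ay\ge0$ holds at every visit to Step 1. By Theorem 1(b), each deletion leaves a problem that is feasible exactly when the previous one is, and whose optimal solutions are optimal for the previous one. No list becomes empty, because $j$ remains. A stop in Step 1 is correct because then $X=\{y\}$, and a stop in Step 2 is correct by Theorem 1(a).

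To count operations, link each list in both directions and keep the adjacent pairs in a binary heap ordered by slope, recording the position of each pair in the heap. Step 0 and the construction of the heap take $O(n\log n)$ operations. Deleting $i$ removes $(i,j)$ from the heap and, if $i$ has a predecessor $h$, replaces $(h,i)$ by $(h,j)$. This takes $O(\log n)$ operations, and there are at most $n$ deletions. The solution is written out once, in the original variables, in $O(n)$ operations. We have therefore proved the theorem of Glover and Klingman.

**Theorem 2.** Problem (1)–(4) can be solved deterministically in $O(n\log n)$ operations, and hence in $O(n(\log n+\log m))$ operations.

This also contains Corollary 4 of [5], which states the bound $O(n\log n)$ for GUB sets of equal size. Since $m\le n$, the two bounds in fact always have the same order.

We close by comparing the proof with the earlier ones. Once the problem is normalized and the sets are sorted, the greedy proof must still establish four facts:

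1. Elements above the lower convex hull of their set can be discarded.
2. A scan of each set finds its hull correctly and within the time bound.
3. The greedy rule solves the ordinary LP knapsack formed from the hull edges.
4. The greedy solution uses the edges of each hull in order, and so corresponds to a solution of (1)–(4).

Theorem 1 takes the place of all four. Deleting an interior element of a list corresponds to a step of the hull scan, while deleting a first element corresponds to a greedy step, or to a pivot in [5]. Part (b) covers both without distinguishing them, and the lists need never become convex. In return, the method uses a heap where the greedy method can use a second sort.

The methods of [3, 13] remain asymptotically faster, but require more machinery. They select a median slope, find the lightest and heaviest minimizers of the resulting objective $d$, discard on one side or the other according to the outcome, and show that a fixed fraction of the variables disappears in each round. At the least slope, (5) supplies the required minimizers directly. The test is then the single comparison of $\delta$ with $\alpha$, the discarded element is always the lighter one, and the only count needed is that each variable is deleted at most once.
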